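# THE PRICE OF SWITCHING IN MULTI-ARMED BANDIT PROBLEMS WITH SINGLE AND MULTIPLE PLAYS

Claude

*Autonomous unpublished manuscript*

We determine by how much a switching cost $C$ can lower the optimal value of a bandit problem with $p$ arbitrary arms, $m$ plays per stage and horizon $H$. With one play, independent arms and geometric discounting, the largest possible loss is of order $(Cp)^{2/3}H^{1/3}$. With two or more plays it is of order $(CH)^{1/2}$, for every fixed $m$ and $p$. The square root also appears with one play if the horizon is finite or the arms are dependent. The square-root upper bound comes from a block scheme that imitates any given rule on every sample path and uses no statistical model. A variant of the scheme turns any asymptotically efficient rule into one that stays efficient under a switching cost, provided the best set of arms is unique.

KEY WORDS: Multi-armed bandit, multiple plays, switching cost, block allocation, Gittins index.

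## 1. INTRODUCTION

A controller plays $m$ out of $p$ arms at every stage and pays $C$ for each arm that is replaced. An arm changes its state only when it is played. We ask how much of the optimal reward can be lost because of $C$, and whether the answer depends on $m$.

Agrawal, Hegde and Teneketzis [1], building on [2–4], studied this problem for i.i.d. and finite Markov arms with a fixed unknown parameter. They showed that blocks of plays make the switching cost negligible, and their conclusion is the same for every $m$. Their proof is tied to one sampling rule and to a setting in which inferior arms are played only logarithmically often. For i.i.d. arms it is now also known that few switches suffice under Bayes and minimax criteria [10–12].

Less is known for general arms. With one play and no switching cost, the discounted problem is solved by the Gittins index [5]. Banks and Sundaram [6] showed that no index remains optimal under switching costs, and Asawa and Teneketzis [7] obtained partial structural results. Constant-factor approximations are available for related models [8, 9], but a guarantee of that kind permits a loss proportional to the whole value. For adversarial rewards, which change whether or not an arm is played, the regret over $n$ stages is $n^{2/3}$ up to logarithms [13, 14]. That is a different model from ours.

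We find the order of the largest possible loss over all arms. For fixed $m$ and $p$ and a long horizon $H$, it is as follows.

| | $m=1$ | $2\le m<p$ |
|---|---|---|
| discounted | $C^{2/3}H^{1/3}$ | $C^{1/2}H^{1/2}$ |
| finite horizon | $C^{1/2}H^{1/2}$ | $C^{1/2}H^{1/2}$ |

Thus switching is always negligible relative to the horizon. However, multiple plays and switching cost interact: a second play changes the exponent. To our knowledge both entries of the first row are new.

The proofs use several known tools. These are Weber's prevailing charges [16], a product formula of Whittle [15], and McNaughton's wrap-around schedule [17]. Running a rule on stored observations is a device used for delayed feedback by Joulani *et al.* [18]. The power $2/3$ of a small cost is familiar from smooth control problems [19], but we assume no smoothness.

Section 2 defines the price of switching. Section 3 gives the lower bounds, and Section 4 constructs rules that match them.

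## 2. PROBLEM FORMULATION

Arm $j$, $j=1,\dots,p$, is a Markov chain $Z_j(0),Z_j(1),\dots$ on a standard Borel space, with a given initial state. Its $(k+1)$-th play pays $r_j(Z_j(k))\in[0,1]$ and reveals $Z_j(k+1)$. The arms are independent unless stated otherwise.

A state may record the whole history of its arm, so the model covers any reward process with conditional means in $[0,1]$. In particular it covers the i.i.d. and Markovian arms of [1], with means in $[0,1]$ and independent priors on the parameters.

Fix $1\le m<p$. An allocation rule $\phi$ chooses a set $A_t$ of $m$ arms at each stage $t=0,1,\dots$, using past observations and possibly an independent randomization. Let $T_t(j)$ be the number of plays of arm $j$ before stage $t$. Given weights $w_t$, put

$$J(\phi):=\sum_{t\ge0}w_t\sum_{j\in A_t}r_j(Z_j(T_t(j))),\qquad S(\phi):=\sum_{t\ge1}w_t\,|A_t\setminus A_{t-1}|, \tag{2.1}$$

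and call $H:=\sum_t w_t$ the horizon. We consider two cases.

CASE D: (Discounted) $w_t=\beta^t$ with $0<\beta<1$, so that $H=1/(1-\beta)$.

CASE F: (Finite horizon) $w_t=1\{t<n\}$, so that $H=n$.

Define

$$V(C):=\sup_\phi E[J(\phi)-CS(\phi)]. \tag{2.2}$$

We call $V(0)-V(C)$ the "price of switching". When the arms have unknown parameters, it is the amount by which the switching cost raises the least attainable Bayes total regret.

Let $P_D(m,p)$ and $P_F(m,p)$ be the suprema of the price over all choices of independent arms, for given $C$ and $H$. Let $\tilde P_D(m,p)$ be the supremum in Case D when the sequences $Z_j$ may have any joint law.

## 3. LOWER BOUNDS FOR THE PRICE OF SWITCHING

THEOREM 3.1 *There is an absolute constant $c>0$ such that, for all $C>0$ and all $H$,*

$$P_D(1,p)\ge c\,(Cp)^{2/3}H^{1/3}-p(C+1), \tag{3.1}$$

$$P_D(m,p)\ge c\sqrt{CH}-C-1\qquad(2\le m<p), \tag{3.2}$$

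$$P_F(m,p)\ge c\sqrt{CH}-C-1\qquad(1\le m<p), \tag{3.3}$$

$$\tilde P_D(1,2)\ge c\sqrt{CH}-C-1. \tag{3.4}$$

*Bounds (3.1)–(3.3) remain true if the arms are restricted to the Markovian model of* [1] *with known parameters.*

*Proof* For small $c$ the right side of (3.1) is negative when $H<2p$, and the other right sides are negative when $H<2000$. We exclude these cases. It suffices to bound the performance of nonrandomized rules. A "run" is a maximal interval of stages on which the same choice is made. The last sentence of the theorem is proved in Appendix R3.

*Proof of (3.1)* Put $N:=2\lfloor H/(2p)\rfloor$ and $n_0:=pN/2$. Then $H/4\le n_0\le H/2$ and $\beta^{n_0}\ge1/2$. Let the $(k+1)$-th play of every arm pay $(1-k/N)^+$. The first $k$ plays of an arm then pay $q(\min(k,N))$ in total, where $q(z):=z-z(z-1)/(2N)$.

Round robin collects the $t$ largest rewards in its first $t$ stages. Let $D_t\ge0$ be the undiscounted amount by which a rule $\phi$ falls short of it over these stages. Summation by parts gives

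$$V(0)-J(\phi)=(1-\beta)\sum_{t\ge1}\beta^{t-1}D_t\ge\frac1{2H}\sum_{t=1}^{n_0}D_t .$$

For $t\le n_0$ we have $q'(t/p)>0$. Expanding $q$ about $t/p$ for both rules yields

$$D_t\ge\frac1{2N}\Big[\sum_{j=1}^p\big(\min(T_t(j),N)-t/p\big)^2-\frac p4\Big].$$

Suppose that $\phi$ switches $s$ times in the first $n_0$ stages. The arms then have at most $s+p$ periods of rest, of total length $(p-1)n_0$. During a rest of length $\ell$ the count $T_t(j)$ is constant, so the corresponding squares sum to at least $(\ell^3-\ell)/(12p^2)$. By convexity,

$$\sum_{t=1}^{n_0}D_t\ge\frac1{2N}\Big[\frac{(p-1)^3n_0^3}{12p^2(s+p)^2}-\frac{pn_0}3\Big]\ge\frac{p^2n_0^2}{384(s+p)^2}-\frac{p^2}{12}.$$

The switches cost at least $Cs/2$. Hence

$$V(0)-J(\phi)+CS(\phi)\ge\frac{p^2H}{12288(s+p)^2}+\frac{C(s+p)}2-p(C+1).$$

Minimizing over $s+p$ proves (3.1).

*Proof of (3.2)* In the example below one arm runs continuously, and at a random time it gives notice of a coming announcement. A second arm should reach a certain state by the time of the announcement. The notice period shrinks as time passes, so the second arm must be advanced at exactly half speed. Both a surplus and a shortage are penalized linearly.

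Put $N:=2\lfloor H/2000\rfloor$, so that $H/2000\le N\le H/1000$. To avoid fractions, multiply all rewards and the switching cost by 58. Let $\sigma$ be uniform on $\{1,\dots,N\}$, and let $\Gamma,\Gamma'$ be geometric with $P(\Gamma>k)=P(\Gamma'>k)=\beta^k$. All random choices are independent.

*Arm 1* pays 58 on each of its first $L$ plays and 0 afterwards. It is "alive" while fewer than $L$ plays have been made, and the controller always knows whether it is alive. The first thing it reveals is a signal at the end of play $\sigma$. With probability $1/29$ we have $L=\sigma$. Otherwise, at the end of play

$$\rho:=2N+\lceil\sigma/2\rceil,$$

it announces which of two equally likely alternatives holds: $L=\infty$ or $L=3N+\Gamma$. The value of $\Gamma$ is not announced.

*Arm 2* pays 16 on its first $2N$ plays (the "head"), 9 on its next $\Gamma'$ plays (the "tail"), and 0 afterwards. The end of the tail is seen only when it occurs.

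*The other arms* are constant. Of these, $m-2$ pay 58, one pays 8, and $p-m-1$ pay 0.

Let $e_1,e_2\in\{0,1\}$ indicate whether arms 1 and 2 are played. After subtracting the constant $58(m-2)+8$, the reward of a stage is at most

$$e_1r_1+e_2r_2-8e_1e_2. \tag{3.5}$$

Equality can be achieved whenever $(e_1,e_2)\ne(0,0)$. We work with the reduced problem whose reward is (3.5). The three claims below concern this problem without switching cost.

*Claim 1* It is optimal to play arm 1 exactly when it is alive.

Once arm 1 is dead, the choice $(0,1)$ is optimal. Thus the reduced and original problems have the same optimal value, apart from the subtracted constant.

Let $W_\sigma(y)$ be the optimal value just after the signal, when arm 2 has been played $y\le2N$ times, averaged over the alternatives $L=\sigma$ and $L>\sigma$. Put $y_i^*:=\lfloor i/2\rfloor$.

*Claim 2*

$$8+W_\sigma(y+1)-W_\sigma(y)\ \begin{cases}\ge 1/10,&0\le y<y_\sigma^*,\\ \le-1/10,&y_\sigma^*\le y<2N.\end{cases} \tag{3.6}$$

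Until the signal arrives, a nonrandomized rule follows a fixed sequence of choices. Let $k$ be the number of runs among the first $N/2$ of them.

*Claim 3* The expected reward of the rule is below the optimum by at least

$$\frac13\Big(\frac N{384k}-\frac1{64}\Big).$$

*Proof of Claim 1* A dead arm need not be played. Suppose that arm 1 is alive with $L'\ge1$ paying plays left, and that a rule starts with $(0,e)$. Start with $(1,e)$ instead. Afterwards make the same choices as the original rule, passing it the observations of arm 1 with a delay of one play.

Let $t_1<t_2<\cdots$ be the stages at which the original rule plays arm 1, with the value $\infty$ for plays never made. The change gains $58(1-\beta^{t_{L'}})\ge58(1-\beta^{L'})$ from arm 1, and loses at most 8.

If $L$ is not known to be finite, then $L'=\infty$ with probability at least $14/29$. If it is known to be finite, then $E\beta^{L'}\le E\beta^\Gamma=\beta/(1+\beta)<1/2$. In both cases the expected net gain is at least $28-8>0$.

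*Proof of Claim 2* Put $w:=2N-y$, and measure time by a clock $t$ that reads $\sigma$ at the signal. By Claim 1 the income from arm 1 does not depend on $y$. What remains is to operate arm 2 subject to a fee $\lambda_t:=8\cdot1\{t<L\}$ per play. Let $\kappa:=1/(1-\beta^2)$, the expected discounted length of the tail.

If $L=\sigma$ there is no fee, and arm 2 is worth $16H(1-\beta^w)+9\kappa\beta^w$.

Suppose that $L>\sigma$. At each later stage the fee drops with conditional probability at most $1-\beta$. Since $\beta(2-\beta)\le1$, the process $\beta^t(16-\lambda_t)$, $t\ge\sigma$, is a nonnegative supermartingale. The $l$-th remaining play of the head occurs at a stopping time no earlier than $\sigma+l-1$, and $\sigma+l-1<3N<L$. By optional stopping, the head contributes at most $8H(1-\beta^w)$.

The tail cannot begin before time $\sigma+w$. By Appendix R1 it contributes at most $\frac12\kappa\beta^{\max(w,\rho-\sigma)}$ plus a term independent of $y$. Both bounds are attained by finishing the head at once and then operating the tail optimally.

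Since $\rho-\sigma=2N-y_\sigma^*$, we obtain, up to a term independent of $y$,

$$W_\sigma(y)=\frac1{29}\big[16H(1-\beta^w)+9\kappa\beta^w\big]+\frac{28}{29}\Big[8H(1-\beta^w)+\frac\kappa2\beta^{\max(w,\,2N-y_\sigma^*)}\Big]. \tag{3.7}$$

Taking differences gives (3.6); see Appendix R2.

*Proof of Claim 3* Before the signal, the state is the pair $(i,y)$ of numbers of plays of arms 1 and 2. The next play of arm 1 brings the signal with probability $h_i:=1/(N-i)$. Define

$$Q_i(y):=\beta h_i\big(W_{i+1}(y)+8y\big)+8(1-\beta)y .$$

We have $h_i\ge1/N$ and $8(1-\beta)\le0.008/N$. Therefore (3.6) gives

$$Q_i(y_{i+1}^*)-Q_i(y)\ge\frac{|y-y_{i+1}^*|}{12N},\qquad0\le y\le2N. \tag{3.8}$$

Let $U(i,y):=v_i-8y$, where $v_N:=0$ and

$$v_i:=58+Q_i(y_{i+1}^*)+\beta(1-h_i)v_{i+1}.$$

For the choice $(1,e)$ with $y':=y+e\le2N$, substitution shows that

$$58+8e+\beta\big[h_iW_{i+1}(y')+(1-h_i)U(i+1,y')\big]-U(i,y)=Q_i(y')-Q_i(y_{i+1}^*). \tag{3.9}$$

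By Claim 1, (3.8) and (3.9), $U(i,y)$ bounds the optimal value from above whenever $y\le N$. The rule that keeps $y=y_i^*$ until the signal makes (3.9) vanish. Hence the optimal value at the start is $U(0,0)$.

Playing arm 1 alone forever shows that $U(i,y)\ge28H$ for $y\le N$. For a choice $(0,e)$ in such a state, the analogue of (3.9) is therefore

$$16e+\beta U(i,y+e)-U(i,y)\le16-28=-12. \tag{3.10}$$

Now follow the fixed sequence of the rule for $N/2$ stages. Let $g_t\ge0$ be minus the left side of (3.9) or (3.10), whichever applies at stage $t$. Stage $t$ is reached without a signal with probability at least $1/2$, and $\beta^t\ge2/3$. Telescoping up to the signal or stage $N/2$, whichever comes first, shows that the rule earns at most

$$U(0,0)-\frac13\sum_{t<N/2}g_t .$$

On a run of the choice $(1,e)$, the integer $y'-y_{i+1}^*$ takes each value at most twice. Its $l$-th smallest absolute value is thus at least $(l-2)/4$. By (3.8), a run of length $\ell$ contributes at least $(\ell^2-3\ell)/(96N)$ to $\sum g_t$. By (3.10), so does a run of the choice $(0,e)$.

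The $k$ run lengths sum to $N/2$, so their squares sum to at least $N^2/(4k)$. This proves Claim 3.

Each of the $k-1$ changes of choice is a switch, and it is paid with expected discount at least $1/3$. Returning to the original units,

$$V(0)-E[J(\phi)-CS(\phi)]\ge\frac N{174\cdot384\,k}+\frac{Ck}3-C-1 .$$

Minimizing over $k$ proves (3.2).

*Proof of (3.3)* Put $N:=12\lfloor n/24\rfloor$ and $n_0:=N/2$. Let $\sigma_1,\sigma_2$ be independent and uniform on $\{1,\dots,N\}$, and let $\sigma:=\min(\sigma_1,\sigma_2)$. For $j=1,2$, arm $j$ pays 0 on its first $\sigma_j$ plays and then emits a signal. It pays $1/2$ on its next $n-2\sigma_j$ plays and 0 afterwards. Of the other arms, $m-1$ always pay 1 and the rest pay 0.

As before, we pass to choices $(e_1,e_2)$, now with reward $e_1r_1+e_2r_2-e_1e_2$, and charge $C$ for each change of choice. We may exclude $(0,0)$. Indeed, replacing it by $(1,0)$ and storing the observation loses no reward and adds no change.

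Alternating until the first signal, and then staying with the arm that signalled, earns $(n-2\sigma)/2$. Consider any rule that makes $u$ nonpaying plays of arms 1 and 2 and uses $(1,1)$ at $d$ stages. It earns $(n-u-d)/2$, so it falls short by $\Lambda/2$, where

$$\Lambda:=u+d-2\sigma .$$

If both arms pay at some time, then $u\ge\sigma_1+\sigma_2$. If only arm $j$ pays, or neither does, then $u\ge2\sigma_j$. In particular $\Lambda\ge d$.

Consider the first $n_0$ choices made in the absence of signals. Let $k$ be the number of their runs, and let $(x,y)$ be the counts of the two arms along them. There are three possibilities.

a) At least $n_0/4$ of the choices are $(1,1)$. All of them are carried out with probability at least $1/4$, so $E\Lambda\ge n_0/16$.

b) The final counts differ by at least $n_0/2$, say $x-y\ge n_0/2$. The event
$$x-n_0/6<\sigma_1\le x,\qquad y<\sigma_2\le y+n_0/6$$
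has probability $1/144$. On it, arm 1 is played at least $\sigma_1$ times. Thus $u\ge\sigma_1+\sigma_2$ whether or not arm 2 ever pays, and $\Lambda\ge n_0/6$.

c) Neither a) nor b) holds. Then at least $n_0/8$ stages decrease $|x-y|$. Suppose that such a stage plays arm 1 and leads to $(x,y)$. The event $\{\sigma_1=x,\ \sigma_2>y\}$ has probability at least $1/(2N)$, and on it $\Lambda\ge y-x$. The same holds with the arms interchanged, and the events for different stages are disjoint. Within one run these stages lead to distinct values of $|x-y|$, so $\ell$ of them have values summing to at least $\ell(\ell-1)/2$. Hence
$$E\Lambda\ge\frac1{2N}\Big[\frac{(n_0/8)^2}{2k}-\frac{n_0}2\Big].$$

In every case $E\Lambda/2\ge c'n/k-1$ for an absolute $c'>0$. The expected switching cost is at least $C(k-1)/4$. Minimizing over $k$ proves (3.3).

*Proof of (3.4)* Put $N:=2\lfloor H/32\rfloor$ and $M:=4N$, so that $\beta^M\ge3/4$. Let $G$ be uniform on $\{1,2\}$, let $\sigma$ be uniform on $\{1,\dots,N\}$, and let $Y_1,Y_2,\dots$ be uniform modulo 3, all independent.

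Arm $G$ pays 1 on every play after its $M$-th, and all other plays pay 0. An arm discloses whether it is arm $G$ at the end of its $M$-th play. On its $l$-th play, arm 1 shows the symbol $Y_l$ and arm 2 shows $Y_l+G\,1\{l\ge\sigma\}$ modulo 3. Alternating until the symbols differ, and then playing arm $G$, earns $H\beta^{M+\sigma}$.

Under any rule, the symbols seen first at the successive positions are i.i.d. uniform and independent of $(\sigma,G)$. Condition on them. The counts $(x,y)$ then follow a fixed path until $\min(x,y)=\sigma$ or $\max(x,y)=M$. The counts at that moment do not depend on $G$, so the expected reward given $\sigma$ is at most $H\beta^M(\beta^x+\beta^y)/2$.

If $\min(x,y)=\sigma$, put $z_\sigma:=|x-y|$. The shortfall relative to alternation is at least $\beta^{2M}z_\sigma/2\ge z_\sigma/4$.

Otherwise put $z_\sigma:=N$. The shortfall is at least

$$H\beta^M\Big(\beta^N-\frac{1+\beta^M}2\Big)\ge\beta^M\Big(\frac{M\beta^M}2-N\Big)\ge\frac{z_\sigma}4 .$$

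Let $k$ be the number of runs of the path until $\min(x,y)=N/2$ or $\max(x,y)=M$. Group the values $\sigma\le N/2$ by the run in which $\min(x,y)$ reaches them, with one more group for those not reached. As in c), the $z_\sigma$ in a group of size $\ell$ sum to at least $\ell(\ell-1)/2$.

The expected shortfall is therefore at least $N/(64k)-1$, while the switches cost at least $C(k-1)/4$. Minimizing over $k$ proves (3.4). □

## 4. CONSTRUCTION OF RULES THAT MATCH THE BOUNDS

Section 4.1 describes a block scheme for any number of plays. Section 4.2 describes a more economical scheme for one play. Both are analyzed in Section 4.3, and Section 4.4 returns to the regret criterion of [1].

### 4.1 Block Allocation Scheme

Let $\phi$ be any rule and $b$ a positive integer. We construct a rule $\psi$ that keeps a stock of observations from every arm. It runs $\phi$ on the stock and then replaces what was consumed. Counts with superscript $\phi$ refer to this simulated copy.

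*Step 1* Choose $\lceil p/m\rceil$ sets of $m$ arms that together cover all the arms, and play each for $b$ stages. This takes $t_0:=\lceil p/m\rceil b$ stages.

*Step 2* Divide the remaining time into frames $f=1,2,\dots$ of length $b$. At the start of frame $f$, each arm $j$ has been played at least $T^\phi_{(f-1)b}(j)+b$ times. The first $fb$ stages of $\phi$ can therefore be simulated. Put

$$d_j:=T^\phi_{fb}(j)-T^\phi_{(f-1)b}(j),$$

so that $0\le d_j\le b$ and $\sum_jd_j=mb$.

Write $d_1$ copies of 1, then $d_2$ copies of 2, and so on, row by row into an $m\times b$ array. Since $d_j\le b$, each column has $m$ distinct entries. During frame $f$ play the columns in order. This restores the stock required for frame $f+1$.

### 4.2 Layered Index Scheme

Let $m=1$ and assume Case D. The Gittins index of arm $j$ in state $z$ is

$$G_j(z):=\sup_{\tau\ge1}\frac{E_z\sum_{k<\tau}\beta^kr_j(Z_j(k))}{E_z\sum_{k<\tau}\beta^k}, \tag{4.1}$$

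where the supremum is over stopping times. The "charge" of the $(k+1)$-th play of the arm is $\min_{l\le k}G_j(Z_j(l))$. The charges of each arm are nonincreasing and lie in $[0,1]$.

We use the following result of Weber [16]. If $\gamma_t$ is the charge of the play made at stage $t$, then every rule satisfies

$$EJ(\phi)\le E\sum_t\beta^t\gamma_t . \tag{4.2}$$

Equality holds if the rule leaves an arm only when its current index equals the charge of its next play.

Let $\tau_j(u)$ be the number of plays of arm $j$ with charge greater than $u$, and put

$$\Phi(u):=\prod_{j=1}^pE\beta^{\tau_j(u)},\qquad\beta^\infty:=0 .$$

The function $\Phi$ is nondecreasing and right-continuous, with $\Phi(1)=1$. Its left limit at $u>0$ is obtained by counting the plays with charge at least $u$. Given a positive integer $K$, define

$$u_k:=\min\{u\in[0,1]:\sqrt{\Phi(u)}\ge1-k/K\},\qquad k=0,\dots,K .$$

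Then $u_K=0$, and almost surely no charge exceeds $u_0$.

For $k=0,\dots,K-1$, the rule $\phi^*$ makes two sweeps through the arms, each in the order $1,\dots,p$.

a) In the first sweep it makes all outstanding plays with charge at least $u_k$.

b) In the second sweep it makes all outstanding plays with charge greater than $u_{k+1}$.

If all the sweeps end, it stays with one arm forever, namely the last one played if there is one. The thresholds require only computations on single arms.

### 4.3 Upper Bounds on the Price of Switching

THEOREM 4.1 *In both cases, for every rule $\phi$ and on every sample path,*

$$J(\psi)\ge J(\phi)-2pb,\qquad S(\psi)\le2pH/b . \tag{4.3}$$

*Consequently, for all $m$ and for arms with any joint law,*

$$V(0)-V(C)\le4p\sqrt{CH}+2p . \tag{4.4}$$

*In Case D with $m=1$ and independent arms,*

$$EJ(\phi^*)\ge V(0)-H/K^2,\qquad S(\phi^*)\le2pK, \tag{4.5}$$

*and consequently*

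$$V(0)-V(C)\le5(Cp)^{2/3}H^{1/3}. \tag{4.6}$$

*Proof of (4.3) and (4.4)* Suppose that $\phi$ makes a given play of an arm at stage $t$, where $(f-1)b\le t<fb$. Then $\psi$ has made that play before frame $f$, and hence before stage $t+t_0$.

Rewards are nonnegative. In Case D it follows that

$$J(\psi)\ge\beta^{t_0}J(\phi)\ge J(\phi)-mt_0 .$$

In Case F at most the last $t_0$ stages of $\phi$ are lost, which gives the same bound. Finally, $mt_0\le2pb$.

There is no switch in the first $b$ stages. Each later interval of $b$ stages has at most $m$ switches at its start and at most $p-1$ inside it. Since the weights are nonincreasing,

$$S(\psi)\le2p\sum_{k\ge1}w_{kb}\le2pH/b .$$

The choice $b=\lceil\sqrt{CH}\,\rceil$ gives (4.4).

*Proof of (4.5) and (4.6)* The sweeps contain at most $2pK$ visits, which bounds $S(\phi^*)$. An arm is left only just after its charge has strictly decreased, so $\phi^*$ attains equality in (4.2).

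For any rule, put

$$I(u):=(1-\beta)E\sum_t\beta^t1\{\gamma_t>u\}.$$

The right side of (4.2) equals $H\int_0^1I(u)\,du$. At most $\sum_j\tau_j(u)$ plays have charge greater than $u$, so independence gives $I(u)\le1-\Phi(u)$ for every rule. It is therefore enough to show that under $\phi^*$

$$I(u)\ge1-\Phi(u)-1/K^2 . \tag{4.7}$$

This is trivial for $u\ge u_0$. Let $u_{k+1}\le u<u_k$, and put $\alpha_j:=\tau_j(u_k-)$ and $\omega_j:=\tau_j(u_{k+1})$.

The $\sum_j\alpha_j$ plays with charge at least $u_k$ precede all other plays. The next sweep takes arm $j$ from count $\alpha_j$ to count $\omega_j$, and its plays have charge greater than $u$ until the count reaches $\tau_j(u)$. Thus

$$(1-\beta)\sum_t\beta^t1\{\gamma_t>u\}=1-\prod_j\beta^{\alpha_j}+\sum_j\Big(\prod_{i<j}\beta^{\omega_i}\Big)\big(\beta^{\alpha_j}-\beta^{\tau_j(u)}\big)\prod_{i>j}\beta^{\alpha_i}.$$

This identity also holds when some of the counts are infinite. Write

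$$a_j:=E\beta^{\alpha_j}\ \ge\ f_j:=E\beta^{\tau_j(u)}\ \ge\ e_j:=E\beta^{\omega_j},$$

and let $a,f,e$ be the corresponding products over $j$, so that $f=\Phi(u)$.

Suppose that $f>0$. Then $\prod_{i<j}e_i\ge(e/f)\prod_{i<j}f_i$. Independence and telescoping give

$$I(u)\ge1-a+\frac ef\sum_j\Big(\prod_{i<j}f_i\Big)(a_j-f_j)\prod_{i>j}a_i=1-a+\frac ef(a-f).$$

Hence

$$1-f-I(u)\le a+e-f-\frac{ae}f\le(\sqrt a-\sqrt e)^2 .$$

If $f=0$, then $e=0$, and the same final bound follows from $I(u)\ge1-a$.

By the choice of thresholds, $\sqrt a\le1-k/K$ and $\sqrt e\ge1-(k+1)/K$. This proves (4.7), and hence (4.5).

If $H\ge Cp$, the choice $K=\lceil(H/(Cp))^{1/3}\rceil$ gives (4.6). Otherwise (4.6) follows from $V(0)-V(C)\le H$. □

Theorems 3.1 and 4.1 together establish the table in Section 1. For one play in Case D they also determine the dependence on $p$.

*Remark* A natural heuristic, built from the indices of [7], plays the arm of largest index after subtracting $C$ from the numerator of (4.1) for every arm not currently in use. Apply it to the example for (3.1) with $p=2$, fixed $C$ and large $H$.

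There the Gittins index is the current reward. The choice $\tau=\lceil\sqrt{CH}\,\rceil$ shows that the subtraction lowers it by only $O(\sqrt{C/H})$. The two counts therefore stay within $O(\sqrt{CH})$ of each other during the first $N$ stages, and the heuristic spends $\Omega(\sqrt{CH})$ on switching. By (4.6) it falls short of $V(C)$ by $\Omega(\sqrt{CH})$, whereas $\phi^*$ falls short by $O(C^{2/3}H^{1/3})$.

### 4.4 Upper Bound on the Total Regret

Simulation also applies to the criterion of [1], if the blocks are allowed to grow. Fix any law for the arms. Let each set $A$ of $m$ arms have a gap $\Delta_A\ge0$, and let $N_n^\phi(A)$ be the number of times $\phi$ uses $A$ in its first $n$ stages. Put

$$R_n(\phi):=\sum_A\Delta_A\,EN_n^\phi(A),$$

and let $S_n$ be the number of switches in these stages.

For the models of [1], take $\Delta_A$ to be the deficit in mean reward of $A$. By (2.11) of that paper, $R_n$ is then the sampling regret up to a bounded term.

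THEOREM 4.2 *For every rule $\phi$ there is a rule $\psi$, depending on neither the law nor $n$, with the following property. Whenever exactly one set $A^*$ has zero gap,*

$$R_n(\psi)+C\,ES_n(\psi)\le R_n(\phi)+B\sqrt{R_n(\phi)},\qquad B^2:=\sum_{A\ne A^*}\frac{(2\Delta_A+4mC)^2}{\Delta_A}. \tag{4.8}$$

*For each $0<\varepsilon\le1$ there is likewise a rule $\psi$ such that, for arbitrary gaps,*

$$R_n(\psi)+C\,ES_n(\psi)\le(1+\varepsilon)R_n(\phi)+2mC\binom pm\Big(1+\frac{\log n}\varepsilon\Big). \tag{4.9}$$

*Proof* Fix integers $0=s_0<s_1<\cdots$. The rule $\psi$ maintains a copy of $\phi$ that has used no set more often than $\psi$ has. Let $A$ be the set that the copy requests next. If $\psi$ has used $A$ more often than the copy, the required observations are in stock, and the copy advances by one stage. Otherwise $\psi$ plays $A$ for one block, raising its count from some $s_{k-1}$ to $s_k$.

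The copy is never ahead of real time. Hence, if $\psi$ has begun $k\ge1$ blocks of $A$ within $n$ stages,

$$s_{k-1}+1\le N_n^\phi(A),\qquad N_n^\psi(A)\le s_k .$$

Take $s_k=k(k+1)/2$. Then both $k$ and $N_n^\psi(A)-N_n^\phi(A)$ are at most $2\sqrt{N_n^\phi(A)}$. Every change of set involves at most $m$ switches and is adjacent to a block of some $A\ne A^*$. The inequalities of Jensen and Cauchy–Schwarz now give (4.8).

Take instead $s_k=\lfloor(1+\varepsilon)(s_{k-1}+1)\rfloor$. Then $N_n^\psi(A)\le(1+\varepsilon)N_n^\phi(A)$. Also $(1+\varepsilon)^{k-2}\le n$, so $k\le2+2\varepsilon^{-1}\log n$. This gives (4.9). □

Applied to the rule of [3], (4.8) recovers the asymptotic efficiency proved in [1]. It applies equally to any other efficient rule, including rules for nonparametric or structured models. By (4.9), any minimax or Bayes regret that grows faster than $\log n$ keeps its leading constant under a switching cost.

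## 5. CONCLUSIONS

The price of switching is at most of the order of the square root of the horizon, whatever the arms. It falls to the cube root under the hypotheses of the index theorem: one play, geometric discounting and independent arms. Theorem 3.1 shows that none of the three can be dropped.

The proofs indicate why a second play matters. With one play, all competing arms are frozen while an arm is in use. Grouping its plays merely reorders nearby charges, which is a second-order error. With two plays, news about the opportunity cost of an arm can arrive in the middle of a block, and the error can be of first order.

Two questions remain open. For $m\ge2$ our bounds are sharp in $C$ and $H$, but they leave a gap in $m$ and $p$. Also, the examples in Section 3 are worst cases that depend on $H$. For the narrower class of bounded i.i.d. arms with unknown parameters, we have not determined the exponents.

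## APPENDIX

R1: Suppose that $L>\sigma$, and put $\xi:=E\beta^\Gamma=\beta/(1+\beta)$. We show that the optimal value of an unexhausted tail available at time $t\ge\sigma$, discounted to time 0, is

$$F_t=\begin{cases}9\kappa\beta^t,&t\ge L,\\ \kappa\beta^t,&t\ge\rho,\ L=\infty,\\ 9\kappa\xi\beta^{\max(t,3N)},&\rho\le t<L<\infty,\\ \tfrac12\kappa\beta^\rho+\tfrac92\kappa\xi\beta^{3N},&t<\rho.\end{cases}$$

Let $E_t$ denote conditional expectation at time $t$. Resting yields $E_tF_{t+1}$. Playing yields $\beta^t(9-\lambda_t)+\beta E_tF_{t+1}$, because the tail survives a play with probability $\beta$.

In the first two cases playing yields $F_t$, since $1+\beta^2\kappa=\kappa$, while resting yields $\beta F_t$.

In the last two cases $E_tF_{t+1}=F_t$ and $9-\lambda_t=1$. Resting is then optimal, because

$$(1-\beta)F_t\ge\frac{9\beta^{3N+1}}{2(1+\beta)^2}\,\beta^t\ge\frac98(0.996)\beta^t>\beta^t .$$

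Thus $F_t$ satisfies the optimality equation and tends to zero uniformly, so it is the value. Since $\sigma+w\le3N$,

$$\beta^{-\sigma}E_\sigma F_{\sigma+w}=\tfrac12\kappa\beta^{\max(w,\rho-\sigma)}+\tfrac92\kappa\xi\beta^{3N-\sigma}.$$

R2: Put $\zeta:=\beta^{2N-y-1}$, so that $0.998\le\zeta\le1$. By (3.7),

$$8+W_\sigma(y+1)-W_\sigma(y)=8(1-\zeta)+\frac\zeta{29}\Big[\frac{9+14\cdot1\{y<y_\sigma^*\}}{1+\beta}-8\Big].$$

For $y<y_\sigma^*$ this is at least $0.998\times3.5/29>1/10$. For $y\ge y_\sigma^*$, using $\beta\ge0.9995$, it is at most $0.016-0.998\times3.498/29<-1/10$.

R3: The arms used for (3.1)–(3.3) have finitely many states. In the Markovian model of [1], the reward is itself the observed state. The chains there share a state space and a support, and they are irreducible and aperiodic.

To put our examples in this form, label the $k$-th play of arm $j$ by $(j,Z_j(k-1),Z_j(k))$. Give the labels distinct rewards in $[0,1]$, each within $\eta$ of the original reward. Extend every transition matrix arbitrarily to the set of all labels. Then mix each row and each initial law with the uniform law, giving the latter weight $\eta$.

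The resulting arms have the required form. For fixed $H$ and $C$, the expected reward and switching cost converge to the original ones as $\eta\to0$, uniformly over rules. Hence the lower bounds on the suprema are unchanged.
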